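\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{{\cal H}}
\newcommand{\vertk}{\stackrel{\cal D}{\longrightarrow}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{\bf On the limit null distribution of Zghoul's test of normality: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\footnotetext{{\em Mathematics Subject Classification.} Primary 62F05, Secondary 62G10, 60B12}

\begin{abstract}
We give a short proof, for the full range $\beta>2$ of the weight parameter, of the Henze--Koch limit theorem for the empirical moment generating function of a standardized normal sample.
\end{abstract}

\section{Introduction}\label{intro}
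The empirical moment generating function underlies several tests of normality, see \cite{zghoul}, \cite{hk}, \cite{hjm}, \cite{hj} and \cite{hv}. Their asymptotic theory meets two obstacles: standardized observations are dependent, and the exponential function is unbounded. This note shows that, for the test of Zghoul \cite{zghoul}, one identity and one elementary inequality remove both.

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) with a continuous distribution, and let $H_0$ be the hypothesis that this distribution is normal. For $n\ge 2$, put
\[
\overline X_n=\frac1n\sum_{j=1}^n X_j,\qquad S_n^2=\frac1n\sum_{j=1}^n (X_j-\overline X_n)^2,\qquad Y_{n,j}=\frac{X_j-\overline X_n}{S_n},
\]
and write $M_n(t)=n^{-1}\sum_{j=1}^n \exp(tY_{n,j})$ and $M_0(t)=\exp(t^2/2)$. Given $\beta>2$, Zghoul's test rejects $H_0$ when
\[
T_{n,\beta}=n\int_\RR \big(M_n(t)-M_0(t)\big)^2\,\e^{-\beta t^2}\,\dd t
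\]
is large.

The main theorem of Henze and Koch \cite[Theorem 1]{hk} says that, under $H_0$, the process $\sqrt n(M_n-M_0)$ has a Gaussian limit in a weighted $L^2$-space. Their proof expands $\exp(tY_{n,j})$ about $X_j$ and turns the linear term into an i.i.d.\ sum by three successive approximations. The squared norm of the Taylor remainder is bounded by a double sum, which is handled in a long separate section by explicit Gaussian integrals, extreme value theory and moment bounds for V-statistics. The multivariate version in \cite{hj} imports the expansion and its error bounds from Propositions 10.3 and 10.4 of the preprint of \cite{hjm}, and \cite{hv} starts from the same expansion for a related statistic. A route through the general theory of \cite{dewet} is indicated in \cite{hk}, but under stronger conditions on $\beta$.

We expand a different function. The sample mean and variance of the $Y_{n,j}$ are exactly $0$ and $1$, so the Hermite components of degree one and two can be removed from $\e^{tx}$ \emph{before} any approximation is made, without changing the process. The linear Taylor term is then centred and vanishes in the limit. In the remainder, the inequality
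\begin{equation}\label{young}
tx\le t^2+\frac{x^2}{4}
\end{equation}
separates the argument $t$ from the data, and what is left is an average of real i.i.d.\ random variables.

The function $h$ in (\ref{defh}) below and the final appeal to the central limit theorem are those of \cite{hk}, where $h$ emerges at the end of the approximations. The principle that orthogonality to the scores cancels the effect of estimation is due to Neyman \cite{neyman}; see \cite{khm} and \cite{esc} for goodness-of-fit processes, and \cite{bm} for Hermite polynomials in tests of normality. Lemma 3 of \cite{gpt} gives the corresponding expansion of residual sums for finitely many functions of polynomial growth. Dominating a Taylor remainder by an integrable function is a classical device of likelihood theory \cite{cramer}. What we claim is the simplified proof that results from combining these ideas with (\ref{young}).

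Section \ref{secnull} contains the limit theorem and its proof, apart from the bound on the remainder, which is given in Section \ref{secrem}. Section \ref{consist}, which is not needed for that proof, shortens the consistency argument of \cite{hk}. Section \ref{secremarks} collects some remarks.

\section{The limit null distribution of $T_{n,\beta}$}\label{secnull}
Fix $\beta>2$, put $w(t)=\e^{-\beta t^2}$, and let $\HH$ be the separable Hilbert space $L^2(\RR,w(t)\dd t)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The assumption on $\beta$ will be used only in the form
\begin{equation}\label{beta}
\int_\RR |t|^k\,\e^{2t^2}\,w(t)\,\dd t<\infty,\qquad k=0,1,2,\ldots
\end{equation}
A centred random element $\zeta$ of $\HH$ has covariance kernel $K$ if
\[
\BE\big[\langle \zeta,f\rangle\langle \zeta,g\rangle\big]=\int_{\RR^2}K(s,t)f(s)g(t)\,w(s)w(t)\,\dd s\,\dd t,\qquad f,g\in\HH.
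\]
We shall use the central limit theorem in Hilbert spaces (see \cite{bosq}, Theorem 2.7): if $\zeta_1,\zeta_2,\ldots$ are i.i.d.\ centred random elements of $\HH$ with $\BE\|\zeta_1\|^2<\infty$, then $n^{-1/2}\sum_{j=1}^n\zeta_j$ converges in distribution to a centred Gaussian element with the same covariance as $\zeta_1$. Convergence in distribution as $n\to\infty$ is denoted by $\vertk$, and we set
\[
W_n(t)=\sqrt n\,\big(M_n(t)-M_0(t)\big),\qquad t\in\RR.
\]

\begin{theo}[Henze and Koch]\label{main}
Under $H_0$, we have $W_n\vertk W$ in $\HH$, where $W$ is a centred Gaussian element of $\HH$ with covariance kernel
\[
K(s,t)=\e^{(s^2+t^2)/2}\Big(\e^{st}-1-st-\frac{s^2t^2}{2}\Big),\qquad s,t\in\RR.
\]
\end{theo}

As $T_{n,\beta}=\|W_n\|^2$ and the norm is continuous, this gives the limit law of the test statistic.

\begin{coro}\label{cor}
Under $H_0$, we have $T_{n,\beta}\vertk\|W\|^2$.
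\end{coro}

{\sc Proof of Theorem \ref{main}.} The $Y_{n,j}$ are unaffected by changes of location and scale, so we may take the $X_j$ to be copies of a standard normal variable $X$. Let
\begin{equation}\label{defh}
h(x,t)=\e^{tx}-M_0(t)\Big(1+tx+\frac{t^2}{2}(x^2-1)\Big).
\end{equation}
Since $\sum_j Y_{n,j}=0$ and $\sum_j (Y_{n,j}^2-1)=0$, we have the exact identity
\begin{equation}\label{exact}
W_n(t)=\frac1{\sqrt n}\sum_{j=1}^n h(Y_{n,j},t).
\end{equation}
We compare this sum with $\widetilde W_n(t)=n^{-1/2}\sum_{j=1}^n h(X_j,t)$.

\medskip
\emph{The limit of $\widetilde W_n$.} From $\BE\,\e^{tX}=M_0(t)$, differentiation gives
\begin{equation}\label{moments}
\BE\big[X\e^{tX}\big]=tM_0(t),\qquad \BE\big[(X^2-1)\e^{tX}\big]=t^2M_0(t).
\end{equation}
The variables $1$, $X$, $X^2-1$ are orthogonal in $L^2(\PP)$, with second moments $1$, $1$, $2$. Hence $h(X,t)$ is $\e^{tX}$ minus its orthogonal projection onto their span. It follows that $\BE h(X,t)=0$ and
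\[
\BE\big[h(X,s)h(X,t)\big]=M_0(s+t)-M_0(s)M_0(t)\Big(1+st+\frac{s^2t^2}{2}\Big)=K(s,t).
\]
As $K(t,t)\le \e^{2t^2}$, (\ref{beta}) shows that $\BE\|h(X,\cdot)\|^2<\infty$. By Fubini's theorem, $h(X,\cdot)$ is centred with covariance kernel $K$, and the central limit theorem yields $\widetilde W_n\vertk W$.

\medskip
\emph{The difference $W_n-\widetilde W_n$.} We have
\begin{equation}\label{ab}
Y_{n,j}-X_j=a_n+b_nX_j,\qquad\text{where}\quad a_n=-\frac{\overline X_n}{S_n},\quad b_n=\frac1{S_n}-1 .
\end{equation}
By Chebyshev's inequality, $\overline X_n$ and $S_n^2-1=n^{-1}\sum_j(X_j^2-1)-\overline X_n^2$ are $O_\PP(n^{-1/2})$, and hence so are $a_n$ and $b_n$. With primes denoting derivatives in $x$,
\[
h'(x,t)=t\big(\e^{tx}-M_0(t)(1+tx)\big),\qquad h''(x,t)=t^2\big(\e^{tx}-M_0(t)\big).
\]
Expanding the $j$th summand of (\ref{exact}) to first order about $X_j$, we write
\begin{equation}\label{taylor}
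W_n-\widetilde W_n=a_nU_n+b_nV_n+R_n,
\end{equation}
where $R_n$ is the Taylor remainder and
\[
U_n(t)=\frac1{\sqrt n}\sum_{j=1}^n h'(X_j,t),\qquad V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n X_jh'(X_j,t).
\]
The summands of $U_n$ and $V_n$ are centred, because $\BE\,\e^{tX}=M_0(t)$ and $\BE[X\e^{tX}]=tM_0(t)$. Using independence, $(u-v)^2\le 2u^2+2v^2$ and (\ref{moments}), we obtain
\begin{align*}
\BE\big[U_n^2(t)+V_n^2(t)\big]&=\BE\big[(1+X^2)\,h'(X,t)^2\big]\\
&\le 2t^2\,\BE\Big[(1+X^2)\big(\e^{2tX}+\e^{t^2}(1+tX)^2\big)\Big]\\
&=2t^2(2+4t^2)\big(\e^{2t^2}+\e^{t^2}\big).
\end{align*}
By (\ref{beta}), $\BE\|U_n\|^2$ and $\BE\|V_n\|^2$ are bounded in $n$, so that $\|a_nU_n+b_nV_n\|=O_\PP(n^{-1/2})$. In Section \ref{secrem} we deduce from (\ref{young}) that
\begin{equation}\label{rem}
\|R_n\|=O_\PP(n^{-1/2}).
\end{equation}
Thus $\|W_n-\widetilde W_n\|=O_\PP(n^{-1/2})$, and Slutsky's lemma gives $W_n\vertk W$. \eop

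\section{Consistency}\label{consist}
The representation (\ref{ab}) also shortens the proof of Theorem 3 of \cite{hk}. Convexity and Fatou's lemma are used as in that paper, but a change of argument replaces its two-sided estimates.

\begin{theo}[Henze and Koch]\label{alt}
Let $X_1$ be non-degenerate with $\BE\,\e^{tX_1}<\infty$ for all $t\in\RR$, and let $M$ be the moment generating function of $(X_1-\BE X_1)/\sqrt{{\rm Var}\,X_1}$. Then, almost surely,
\[
\liminf_{n\to\infty}\frac{T_{n,\beta}}{n}\ge\int_\RR\big(M(t)-M_0(t)\big)^2\,w(t)\,\dd t .
\]
\end{theo}

{\sc Proof.} We may assume that $X_1$ has mean $0$ and variance $1$. Put $L_n(t)=n^{-1}\sum_{j=1}^n\e^{tX_j}$. By the strong law of large numbers, there is an event of probability one on which $a_n\to0$, $b_n\to0$ and $L_n(t)\to M(t)$ for all rational $t$. A sequence of finite convex functions on $\RR$ that has finite limits on a dense set converges uniformly on compact sets (\cite{rock}, Theorem 10.8). Since $M$ is continuous, $L_n\to M$ uniformly on compact sets on this event, and therefore
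\[
M_n(t)=\e^{a_nt}L_n\big((1+b_n)t\big)\to M(t)\qquad\text{for all }t\in\RR.
\]
Fatou's lemma completes the proof. \eop

\medskip
For a non-normal $X_1$ the lower bound is positive, so $T_{n,\beta}\to\infty$ almost surely. The critical values stay bounded by Corollary \ref{cor}, and the power of the test tends to one.

\section{The proof of (\ref{rem})}\label{secrem}
We return to standard normal $X_j$. By (\ref{young}), the numbers $\e^{tx}$ and $M_0(t)$ both lie between $0$ and $\e^{t^2+x^2/4}$. Hence
\[
|h''(x,t)|\le g(t)\,\e^{x^2/4},\qquad\text{where } g(t)=t^2\e^{t^2},
\]
and $g\in\HH$ by (\ref{beta}). Put $\delta_n=\max(|a_n|,|b_n|)=O_\PP(n^{-1/2})$ and $Z_j=1+|X_j|$, so that $|Y_{n,j}-X_j|\le\delta_nZ_j$. On the event $\{\delta_n\le1/3\}$, whose probability tends to one, each $x$ between $X_j$ and $Y_{n,j}$ satisfies $|x|\le 4Z_j/3$. On this event, Lagrange's form of the remainder gives
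\begin{equation}\label{bound}
|R_n(t)|\le g(t)\cdot\frac{\sqrt n\,\delta_n^2}{2}\cdot\frac1n\sum_{j=1}^n Z_j^2\exp\Big(\frac49Z_j^2\Big)\qquad\text{for all }t\in\RR.
\end{equation}
The first factor is a fixed element of $\HH$, and the second is $O_\PP(n^{-1/2})$. The third is $O_\PP(1)$, since its expectation does not depend on $n$ and is finite because $4/9<1/2$. Taking norms yields (\ref{rem}). \eop

\section{Remarks}\label{secremarks}
\subsection{Remark (Comparison with the original proof)}
Owing to (\ref{exact}), only the order of magnitude of $a_n$ and $b_n$ matters. The linearization of $S_n$, the law of large numbers for $\HH$-valued averages and the three error terms $r_{n,1},r_{n,2},r_{n,3}$ of \cite{hk} are therefore not needed. The bound (\ref{bound}) takes the place of the whole of Section 5 of \cite{hk}. It involves no double sum and no estimate of $\max_{j\le n}|X_j|$, and no integral over $t$ has to be evaluated. We also obtain $\|W_n-\widetilde W_n\|=O_\PP(n^{-1/2})$, where \cite{hk} states $o_\PP(1)$.

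\subsection{Remark (Higher dimensions)}
The same argument proves Theorem 3.1 of \cite{hj}, the analogue of Theorem \ref{main} in $\RR^d$. Let the $X_j$ be standard normal vectors with sample covariance matrix $\Sigma_n$ (with divisor $n$), let $Y_{n,j}=\Sigma_n^{-1/2}(X_j-\overline X_n)$ for $n>d$, and put
\[
h(x,t)=\e^{t^\top x}-\e^{|t|^2/2}\Big(1+t^\top x+\frac{(t^\top x)^2-|t|^2}{2}\Big),\qquad x,t\in\RR^d,
\]
where $|\cdot|$ is the Euclidean norm. Then (\ref{exact}) holds because $\sum_jY_{n,j}=0$ and $\sum_jY_{n,j}Y_{n,j}^\top=nI_d$. Again $h(X,t)$ is $\e^{t^\top X}$ minus its projection onto the polynomials of degree at most two, which gives the kernel $K$ with $s^\top t$, $|s|^2$, $|t|^2$ in place of $st$, $s^2$, $t^2$. In (\ref{ab}), $a_n=-\Sigma_n^{-1/2}\overline X_n$ and $b_n=\Sigma_n^{-1/2}-I_d$ are $O_\PP(n^{-1/2})$. The entries of $\nabla_xh(X,t)$ and $\nabla_xh(X,t)X^\top$ are centred, with second moments at most a polynomial in $|t|$ times $\e^{2|t|^2}$, so the linear term is negligible as before. Finally, the Hessian of $h$ in $x$ is $tt^\top(\e^{t^\top x}-\e^{|t|^2/2})$. Hence (\ref{bound}) holds with $g(t)=|t|^2\e^{|t|^2}$, if $|b_n|$ is read as the operator norm.

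\end{document}
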